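# Dimension-free global complexity of the gradient projection method on the sphere for regular invariant random operators and arbitrary convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract**
The gradient projection method on the sphere is analysed as a method for the global minimization of a quadratic form on the intersection of the sphere with a closed convex cone. The operator is random and orthogonally invariant, and its limiting spectrum fills one interval, with a regular density and no outliers. This includes the Gaussian orthogonal ensemble and nonsingular white Wishart matrices of proportional size. The starting point is independent of the operator, and the step-size lies in an explicit range. For each fixed $N$, with probability tending to one as the dimension grows, the value after $N$ iterations is within $CN^{-\gamma}$ of the global minimum. The constants $C,\gamma>0$ do not depend on the dimension, the cone or the starting point. For such operators, a single run therefore tests copositivity up to any fixed tolerance with respect to every cone, including the positive semidefinite cone.

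**Keywords** Gradient projection method on the sphere · Copositivity · Random operators · Statistical dimension

**Mathematics Subject Classification** 90C26 · 90C30 · 60B20

## 1 Introduction

We consider the minimization of $f(p)=\langle Ap,p\rangle$ over the unit vectors of a closed convex cone $\mathcal K$. The operator $A$ is $\mathcal K$-copositive exactly when the minimum $f^*$ is nonnegative. For the nonnegative orthant, Murty and Kabadi [1] showed that deciding this is co-NP-complete. For the Lorentz cone, Loewy and Schneider [2] gave a semidefinite criterion. Nishijima [3] proved that the copositive cone has no semidefinite representation for symmetric cones of rank at least five. Huang and Xie [4] gave a finitely terminating test for the positive semidefinite cone.

Ferreira, Gao, Németh and Rigó [5] proposed a test that needs only products with $A$ and projections onto $\mathcal K$, namely the gradient projection method on the sphere. They proved that its cluster points are stationary, with a bound of order $N^{-1/2}$ on a measure of stationarity. A negative output disproves copositivity. A nonnegative output is inconclusive, so they repeated the method from many starting points. Their work leaves open when a run actually reaches the global minimum.

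The closest earlier result is due to Montanari and Richard [6]. For the orthant and Gaussian matrices, they computed the limit of $f^*$ and attained it with a specially designed message passing algorithm. Bandeira, Kunisky and Wein [7] showed that the natural semidefinite relaxation of that problem is not asymptotically tight. For general cones, Deshpande, Montanari and Richard [8] and Yi and Neykov [9] bounded the estimation error of projected power iterations when a sufficiently strong signal is present. We are not aware of an earlier dimension-free guarantee of global optimality for the plain gradient projection method without such a signal, even for the orthant.

In this paper we prove such a guarantee for all cones at once. Let $A$ be orthogonally invariant, with a regular one-interval spectrum and no outliers, as specified in (H1)–(H3). Let the step-sizes satisfy (H4), which covers the constant step-sizes used for quadratic forms in [5]. Theorem 2 gives $C,\gamma>0$ such that, for every $N$,

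$$\lim_{n\to\infty}\ \sup_{\mathcal K,\,p_0}\ \mathbb P\big(f(p_N)-f^*>CN^{-\gamma}\big)=0 .$$

Here $n$ is the dimension, and the supremum is over all cones and all deterministic feasible starting points. The method needs no restarts, added noise or second-order steps.

The main idea is that the space explored by a first-order method splits into two orthogonal parts. One looks Gaussian to the operator, and the other looks Gaussian to the cone. At a stationary point the two parts give opposite inequalities, so both must be equalities. Unless the cone is close to a subspace, the equality cases force the point to be globally optimal. Cones close to a subspace are treated by comparison with the power method.

Section 2 introduces the model and bounds $f^*$ from below. Section 3 constructs the splitting. Section 4 contains the analysis of the method, and Sect. 5 applies it to copositivity. Section 6 lists some open questions.

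### 1.1 Notations

Every $n$-dimensional Euclidean space, such as a space of symmetric matrices, is identified with $\mathbb R^n$. A *cone* is a nonzero closed convex cone. Its polar is $\mathcal K^\circ=\{y:\langle x,y\rangle\le0\ \forall x\in\mathcal K\}$, and $P_{\mathcal K}$ is the Euclidean projection onto $\mathcal K$. By Moreau's theorem, $v=P_{\mathcal K}v+P_{\mathcal K^\circ}v$ with orthogonal summands. Hence $\operatorname{dist}(v,\mathcal K^\circ)=\|P_{\mathcal K}v\|$, and

$$\langle x,v\rangle\le\langle x,P_{\mathcal K}v\rangle\qquad\text{for all }x\in\mathcal K. \tag{1}$$

For a subspace $L$, the *compression* $A_L$ is the restriction of $P_LA$ to $L$.

Throughout, $g\sim N(0,I/n)$ and $g_\rho=\rho g+\sqrt{1-\rho^2}\,g'$, where $g'$ is an independent copy of $g$. We put

$$\delta=\delta(\mathcal K):=\mathbb E\|P_{\mathcal K}g\|^2,\qquad \kappa=\kappa(\mathcal K):=\|\mathbb E P_{\mathcal K}g\|^2 .$$

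Thus $n\delta$ is the statistical dimension of $\mathcal K$ [10].

The phrase *with high probability* (w.h.p.) means with probability tending to one as $n\to\infty$. The symbol $o_P(1)$ denotes a quantity tending to zero in probability. Both are understood uniformly in the cone, the starting point and the method. Equivalently, they hold along every sequence of these data, so we may pass to subsequences in proofs.

## 2 Random operators and copositivity with respect to cones

In this section we describe the random operators and estimate the optimal value of the problem

$$f^*:=\min\{f(p):=\langle Ap,p\rangle:\ p\in\mathcal K,\ \|p\|=1\}. \tag{2}$$

For each $n$, let $A=A_n$ be a random self-adjoint operator on $\mathbb R^n$. *The following assumptions are in force throughout the paper.*

**(H1)** $QAQ^\top$ has the same law as $A$ for every orthogonal $Q$.

**(H2)** In probability, the empirical eigenvalue distribution of $A$ converges weakly to a deterministic measure $\mu$ on $[a,b]$, and $\lambda_{\min}(A)\to a$, $\lambda_{\max}(A)\to b$.

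**(H3)** For some $\beta\ge1$ and $c_\mu>0$, the measure $\mu$ has a density that is at least $c_\mu((t-a)(b-t))^\beta$ on $[a,b]$, and $\mu(J)\le |J|^{1/\beta}/c_\mu$ for every interval $J$.

By passing to subsequences and conditioning on the eigenvalues, we may assume that $A=QDQ^\top$, where $Q$ is Haar distributed and $D$ is deterministic. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\mu$ and, where Algorithm 1 is involved, on its step-size bounds.

Let $\bar t$ be the mean of $\mu$, and let $m(z)=\int(t-z)^{-1}d\mu(t)$. For $d\in[0,1]$ define

$$H_d(z):=z+\frac{1-d}{m(z)},\qquad \Lambda(d):=\sup_{z<a}H_d(z).$$

The Nevanlinna representation gives $1/m(z)=\bar t-z-\int(t-z)^{-1}d\omega(t)$ for a finite positive measure $\omega$ on $[a,b]$. Therefore

$$H_d(z)=dz+(1-d)\bar t-(1-d)\int\frac{d\omega(t)}{t-z}. \tag{3}$$

**Lemma 1** *The function $\Lambda$ is continuous and nonincreasing, with $\Lambda(1)=a$ and $\bar t-C\sqrt d\le\Lambda(d)\le\bar t$. For $d>0$ and $\sigma\in(0,1)$ there is $z\in[-C/d,\,a-\sigma]$ with $H_d(z)\ge\Lambda(d)-2\sigma$ and $1/m(z)\le C/d$. Moreover, $\Lambda$ is $(C/d)$-Lipschitz on $[d,1]$.*

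**Proof** Monotonicity and $\Lambda(1)=a$ are clear. For $z<a$, (3) gives $H_d(z)\le dz+(1-d)\bar t\le\bar t$. Taking $z=a-d^{-1/2}$ in (3) gives the lower bound.

Choose $z_0<a$ with $H_d(z_0)\ge\Lambda(d)-\sigma\ge a-1$. Then $z_0\ge-C/d$. Since $1/m$ decreases on $(-\infty,a)$ and $1/m(z)\le b-z$, the point $z=z_0-\sigma$ has the required properties. The Lipschitz bound follows from $H_{d'}(z)=H_d(z)-(d'-d)/m(z)$. Continuity at $0$ follows from the first bounds. □

The next auxiliary estimate combines a count of face angles, of a kind familiar in conic integral geometry [10, 11], with Gordon's theorem [12].

**Proposition 1** *We have $f^*\ge\Lambda(\delta)-o_P(1)$.*

**Proof** Replacing $\mathcal K$ by the cone generated by a fine finite net of its unit vectors changes $f^*$ by $o_P(1)$ and does not increase $\delta$. So we may assume that $\mathcal K$ is polyhedral. Adding a small independent multiple of a Gaussian orthogonal matrix ensemble to $A$, we may also assume that the law of $A$ has a density.

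Let $\lambda^{(j)}$ be the least eigenvalue of the compression of $A$ to the first $j$ coordinates. Let $F$ be a face of dimension $j\ge1$, with span $L$, and put $N_F=\mathcal K^\circ\cap L^\perp$. If a minimizer $x$ of (2) lies in $\operatorname{ri}F$, then $x$ is an eigenvector of $A_L$ for its least eigenvalue, and $w=-P_{L^\perp}Ax\in N_F$. Almost surely this unit eigenvector is unique up to sign, and $w\ne0$ unless $j=n$.

Conjugate $A$ by independent Haar rotations of $L$ and $L^\perp$. This preserves the law of $A$ and the eigenvalue, and it makes the directions of $x$ and $w$ independent and uniform. Allowing for both signs, the probability that $f^*<t$ with a minimizer in $\operatorname{ri}F$ is at most

$$2\,\mathbb P(\lambda^{(j)}<t)\,\mathbb P(g\in\operatorname{ri}F+N_F)=2\,\mathbb P(\lambda^{(j)}<t)\,\mathbb P(P_{\mathcal K}g\in\operatorname{ri}F).$$

The dimension of the face containing $P_{\mathcal K}g$ in its relative interior has mean $n\delta$ and variance at most $2n\delta$ [11, Proposition 4.3 and Theorem 4.5]. Assume, along a subsequence, that $\delta\to\delta_\infty$. If $\delta_\infty=1$, the claim follows from $f^*\ge\lambda_{\min}(A)$. Otherwise fix $d\in(\delta_\infty,1)$. Summing over the faces and using Chebyshev's inequality, we obtain

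$$\mathbb P(f^*<t)\le2\,\mathbb P(\lambda^{(\lfloor dn\rfloor)}<t)+o(1). \tag{4}$$

Gordon's theorem [12] concerns a closed subset $T$ of the sphere with $W:=\sqrt n\,\mathbb E\max_{x\in T}\langle g,x\rangle<\sqrt{k-1}$. It states that a uniformly random subspace of codimension $k$ meets $T$ with probability at most $\frac72\exp(-(\sqrt{k-1}-W)^2/18)$.

Let $t<\Lambda(d)$ and choose $z<a$ with $t<H_d(z)$. Condition on the eigenvalues and take $T=\{x:\|x\|=1,\ \langle Dx,x\rangle\le t\}$. If $T$ is nonempty, the Cauchy–Schwarz inequality gives

$$W^2\le(t-z)\operatorname{tr}(D-zI)^{-1}=n\big((t-z)m(z)+o(1)\big).$$

Since $(t-z)m(z)<1-d$, the right side of (4) tends to zero. Now let $d\downarrow\delta_\infty$. □

We also need to know that a compression has many eigenvalues close to $\Lambda$.

**Lemma 2** *Let $L$ be a deterministic subspace with $\dim L/n\to d\in(0,1]$. The empirical eigenvalue distribution of $A_L$ converges in probability to a measure $\nu_d$, and*

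$$\nu_d\big((-\infty,\Lambda(d)+2\varepsilon)\big)\ge c\,(d\varepsilon)^C\qquad\text{for all }\varepsilon\in(0,1).$$

**Proof** The operators $A$ and $P_L$ are asymptotically free [13]. By the free compression formula [14, Lecture 14], the limit $\nu_d$ exists and has $R$-transform $R_{\nu_d}(w)=R_\mu(dw)$. In particular, $\nu_d$ has mean $\bar t$, and it is supported in $[a,b]$. For $s(\lambda)=d\int(t-\lambda)^{-1}d\nu_d(t)$, the formula reads

$$s(\lambda)=m(z),\qquad z=\lambda-\frac{1-d}{s(\lambda)},\qquad\text{so that } H_d(z)=\lambda .$$

This holds for large $\lambda$. Since $\operatorname{Im}z\ge\operatorname{Im}\lambda$, it extends analytically to the whole upper half-plane.

Suppose that the mass in question is at most $\theta:=c(d\varepsilon)^C$, with $c$ small and $C$ large. Take $\lambda=\Lambda(d)+\varepsilon+i\varepsilon\sqrt\theta$ and write $z=x+iy$. Splitting the integral defining $s$ at $\Lambda(d)+2\varepsilon$ gives

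$$y\int\frac{d\mu(t)}{|t-z|^2}=\operatorname{Im}s(\lambda)\le\frac{2\sqrt\theta}{\varepsilon}. \tag{5}$$

Put $\varepsilon_1=\varepsilon/12$. By (3), $|z|=O(1/d)$, so (5) and the choice of $\theta$ give $y\le\varepsilon_1/2$. If $x\in[a+\varepsilon_1,b-\varepsilon_1]$, the left side of (5) is at least $\mu([x-y,x+y])/(2y)$. By (H3) this is at least a constant multiple of $\varepsilon^\beta$, which the choice of $\theta$ excludes.

Suppose next that $x<a+\varepsilon_1$, and put $z'=x-2(x-a)^+-y<a$. Then $|z-z'|\le3\varepsilon_1$, and $|t-z'|\ge|t-z|$ on $[a,b]$. Since $\operatorname{Im}H_d(z)>0$, (3) gives $(1-d)\int|t-z|^{-2}d\omega<d$. Using (3) again,

$$|\lambda-H_d(z')|\le|z-z'|\Big(d+(1-d)\int\frac{d\omega(t)}{|t-z||t-z'|}\Big)\le\frac\varepsilon2 .$$

This contradicts $H_d(z')\le\Lambda(d)$.

Finally, if $x>b-\varepsilon_1$, the mirror construction gives $z'>b$ with $|\lambda-H_d(z')|\le\varepsilon/2$. By (3), $H_d(z')\ge\bar t$. On the other hand,

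$$\bar t=\int t\,d\nu_d\ge\Lambda(d)+2\varepsilon-(b-a+2)\theta>\Lambda(d)+\tfrac32\varepsilon,$$

which is again a contradiction. □

## 3 Gaussian vectors and first-order methods

In this section we first show that $\kappa$ measures how far a cone is from a subspace. We then describe the space explored by a first-order method. The mean projection and Wiener chaos expansions have been used to study conic intrinsic volumes, see Goldstein, Nourdin and Peccati [15] and Kabluchko [16].

**Lemma 3** *For every cone $\mathcal K$ the following statements hold:*

(i) $\kappa\le\min\{\delta,1-\delta\}$;

(ii) $-\mathbb E\langle P_{\mathcal K}g,P_{\mathcal K^\circ}g_\rho\rangle\ge\kappa(1-\rho)^2/2$ *for all* $\rho\in[-1,1]$;

(iii) *there is a subspace $L_0$ with* $\mathbb E\|P_{\mathcal K}g-P_{L_0}g\|^2\le4\kappa$;

(iv) *if $\mathcal K$ is self-dual, then $\delta=1/2$ and $\kappa\ge1/8$.*

**Proof** Item (i) follows from Jensen's inequality and $\mathbb EP_{\mathcal K}g=-\mathbb EP_{\mathcal K^\circ}g$.

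Let $c_i$ be the squared $L^2$ norm of the component of degree $i$ in the Hermite expansion of $P_{\mathcal K}g$. Then $c_0=\kappa$, $\sum c_i=\delta$, and $\mathbb E\langle P_{\mathcal K}g,P_{\mathcal K}g_\rho\rangle=\sum c_i\rho^i$.

The map $P_{\mathcal K}$ is nonexpansive and is the gradient of a convex function. Hence its Jacobian $J(g)$ is almost surely symmetric, with $0\preceq J(g)\preceq I$. The component of degree one is $\bar Jg$, where $\bar J=\mathbb EJ(g)$. Gaussian integration by parts gives $\operatorname{tr}\bar J/n=\mathbb E\langle g,P_{\mathcal K}g\rangle=\delta$. Therefore $\sum ic_i=\mathbb E\operatorname{tr}J(g)^2/n\le\delta=\sum c_i$, that is,

$$\sum_{i\ge2}(i-1)c_i\le\kappa. \tag{6}$$

Since $\mathbb E\langle P_{\mathcal K}g,g_\rho\rangle=\rho\delta$, the left side of (ii) equals

$$\varphi(\rho):=\sum_{i\ge0}c_i(\rho^i-\rho)=\kappa(1-\rho)-\sum_{i\ge2}c_i(\rho-\rho^i).$$

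For $\rho\ge0$ we have $\rho-\rho^i\le(i-1)\rho(1-\rho)$, so (6) gives $\varphi(\rho)\ge\kappa(1-\rho)^2$. For $\rho\le0$ we have $\rho-\rho^i\le0$, so $\varphi(\rho)\ge\kappa(1-\rho)$. This proves (ii).

For (iii), (6) gives $\mathbb E\|P_{\mathcal K}g-\bar Jg\|^2=\delta-c_1\le2\kappa$. Let $L_0$ be spanned by the eigenvectors of $\bar J$ with eigenvalues at least $1/2$. Then

$$\mathbb E\|\bar Jg-P_{L_0}g\|^2\le\operatorname{tr}(\bar J-\bar J^2)/n=\delta-c_1\le2\kappa .$$

The two differences are orthogonal in $L^2$, and (iii) follows.

If $\mathcal K^\circ=-\mathcal K$, then $P_{\mathcal K^\circ}(-g)=-P_{\mathcal K}g$. Thus $\delta=1-\delta$, and $1/2=\varphi(-1)=2\sum_{i\text{ even}}c_i\le4\kappa$. □

Call a random subspace $V$ of fixed dimension *asymptotically Gaussian* if it has an orthonormal basis $(v_j)$ with $\|v_j-g_j\|=o_P(1)$, where the $g_j$ are independent copies of $g$. The span of the $g_j$ is an example.

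**Lemma 4** *Let $V$ be asymptotically Gaussian, and let $F,G:\mathbb R^n\to\mathbb R^n$ be deterministic $2$-Lipschitz maps vanishing at $0$. Then, uniformly over unit vectors $v,v'\in V$,*

$$\langle F(v),G(v')\rangle=\Phi(\langle v,v'\rangle)+o_P(1),\qquad\text{where }\Phi(\rho):=\mathbb E\langle F(g),G(g_\rho)\rangle .$$

**Proof** For unit coefficient vectors $\xi,\xi'$, consider $\langle F(\sum\xi_jg_j),G(\sum\xi'_jg_j)\rangle$. Its mean is $\Phi(\langle\xi,\xi'\rangle)$. Its variance is $O(1/n)$ by the Gaussian Poincaré inequality. The mean, and w.h.p. the variable itself, are Lipschitz in $(\xi,\xi')$ with constants independent of $n$. A finite net gives uniformity. □

**Definition 1** Random vectors $x_0,\dots,x_\ell$ form a *first-order sequence* if $x_0$ is deterministic and each $x_j$ is a Borel function of $Ax_0,\dots,Ax_{j-1}$. The functions may depend on $n$, $\mathcal K$ and the eigenvalues of $A$.

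The next lemma uses the conditioning technique for Haar matrices that is known from the analysis of message passing algorithms, see Rangan, Schniter and Fletcher [17].

**Lemma 5** *Fix $\ell$ and let $x_0,\dots,x_\ell$ be a first-order sequence. On an extended probability space there are orthogonal random subspaces $U,V$ of dimension $\ell+1$ such that:*

(i) *$x_j,Ax_j\in U\oplus V$ for all $j\le\ell$;*

(ii) *$V$ is asymptotically Gaussian;*

(iii) *$\langle\psi(A)u,u'\rangle=\langle u,u'\rangle\int\psi\,d\mu+o_P(1)$, uniformly over unit vectors $u,u'\in U$ and over $\psi$ in any fixed compact set of continuous functions on a compact neighbourhood of $[a,b]$.*

**Proof** Write $A=QDQ^\top$. We construct orthonormal vectors $u_0,v_0,u_1,v_1,\dots$ and reveal $Q$ gradually. Before stage $j$, let $E$ be the span of the vectors already constructed. At that time $Q^\top|_E$ and $x_j$ are known. All choices below are made measurably from the known data.

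Choose a unit vector $u_j\perp E$ with $x_j\in E':=E\oplus\mathbb Ru_j$, and reveal $\tilde u_j=Q^\top u_j$. Now $DQ^\top x_j$ is known. Choose a unit vector $\tilde v_j\perp Q^\top E'$ with $DQ^\top x_j\in Q^\top E'\oplus\mathbb R\tilde v_j$, and reveal $v_j=Q\tilde v_j$. Then $Ax_j$ is known and lies in $E'\oplus\mathbb Rv_j$. This gives (i) for $U=\operatorname{span}(u_j)$ and $V=\operatorname{span}(v_j)$.

Given the revealed data, the unrevealed part of $Q$ is a Haar distributed isometry between the two orthogonal complements. So each of $\tilde u_0,v_0,\tilde u_1,v_1,\dots$ is conditionally uniform on the unit sphere of a subspace of codimension at most $2\ell+1$.

Multiply this vector by an independent chi variable with the appropriate number of degrees of freedom, divided by $\sqrt n$. Then add an independent Gaussian vector in the missing directions. The result has conditional law $N(0,I/n)$ and differs from the original vector by $o_P(1)$. Hence $\tilde u_j=h_j+o_P(1)$ and $v_j=g_j+o_P(1)$, where all $h_j,g_j$ are independent copies of $g$. This proves (ii).

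Finally, $\langle\psi(A)u_i,u_j\rangle=\langle\psi(D)h_i,h_j\rangle+o_P(1)$. The last inner product has variance $O(1/n)$. Its mean is $\operatorname{tr}\psi(D)/n$ if $i=j$ and $0$ otherwise. Bilinearity and a finite net of functions give (iii). □

## 4 Gradient projection method on the sphere

In this section we state the method for problem (2) and prove the global complexity bound.

### 4.1 Basic results

For a feasible point $p$ put

$$w(p):=f(p)p-Ap,\qquad\operatorname{res}(p):=\|P_{\mathcal K}w(p)\|=\operatorname{dist}(w(p),\mathcal K^\circ).$$

The gradient of $f$ on the sphere is $-2w(p)$, and $p$ is stationary exactly when $\operatorname{res}(p)=0$.

---

**Algorithm 1: Gradient projection method for problem (2)**

*Step 0.* Take a deterministic unit vector $p_0\in\mathcal K$ and set $k=0$.

*Step 1.* Choose a step-size $\eta_k>0$ and compute

$$p_{k+1}:=\frac{P_{\mathcal K}(p_k+\eta_kw(p_k))}{\|P_{\mathcal K}(p_k+\eta_kw(p_k))\|}.$$

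*Step 2.* Increase $k$ by one and return to Step 1.

---

**(H4)** There are constants $0<\eta_-\le\eta_+<1/(b-a)$ with $\eta_k\in[\eta_-,\eta_+]$. Each $\eta_k$ is a Borel function of $Ap_0,\dots,Ap_k$, which may depend on $n$, $\mathcal K$, $p_0$ and the eigenvalues of $A$.

Under (H4), the iterates form a first-order sequence. A random $p_0$ independent of $A$ is covered by conditioning.

**Remark 1** The intrinsic method [5, Algorithm 1] projects $\exp_{p_k}(-\alpha\operatorname{grad}f(p_k))$ onto the feasible set. By [5, Proposition 7], this is Step 1 with $\eta_k=\tan(2\alpha\|w(p_k)\|)/\|w(p_k)\|$. For $\Delta=\lambda_{\max}(A)-\lambda_{\min}(A)$ we have $\|w(p_k)\|\le\Delta/2$, so $2\alpha\le\eta_k\le2\tan(\alpha\Delta)/\Delta$. Thus (H4) holds w.h.p. whenever $0<\alpha(b-a)<\arctan(1/2)\approx0.46$. The bound used for quadratic forms in [5, Sect. 5] is $0.35$.

**Lemma 6** *If $\eta_k(\lambda_{\max}(A)-\lambda_{\min}(A))<1$, then $p_{k+1}$ is well defined and*

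$$f(p_{k+1})\le f(p_k)-\eta_k\operatorname{res}(p_k)^2 .$$

**Proof** The operator $B=I-\eta_k(A-f(p_k)I)$ is positive definite. It satisfies $Bp_k=p_k+\eta_kw(p_k)$ and $\langle Bp_k,p_k\rangle=1$. Let $y=P_{\mathcal K}Bp_k$. By (1), $\langle y,p_k\rangle\ge1$, so $y\ne0$. Since $Bp_k-y\in\mathcal K^\circ$,

$$\eta_k^2\operatorname{res}(p_k)^2\le\|y-p_k\|^2\le\|y\|^2-1 .$$

By the Cauchy–Schwarz inequality for $B$,

$$\|y\|^2=\langle Bp_k,p_{k+1}\rangle^2\le\langle Bp_{k+1},p_{k+1}\rangle=1+\eta_k(f(p_k)-f(p_{k+1})).$$

The two inequalities give the claim. □

### 4.2 Cones far from a subspace

The following theorem applies to every first-order method. When $\kappa$ is bounded below, any nearly stationary point found in boundedly many steps is nearly optimal.

**Theorem 1** *Assume (H1)–(H3). There is $C$, depending only on $\mu$, with the following property. Fix $\ell\ge0$ and $\kappa_0,r\in(0,1]$. Let $\kappa(\mathcal K)\ge\kappa_0$, and let $x_0,\dots,x_\ell$ be a first-order sequence whose last term $x$ is a unit vector of $\mathcal K$. Then w.h.p.*

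$$\operatorname{res}(x)\le r\quad\Longrightarrow\quad f(x)\le\Lambda(\delta)+C\kappa_0^{-C}\,r^{1/(16\beta)} .$$

**Proof** In this proof $M$ denotes a constant of the form $C\kappa_0^{-C}$, which may change from line to line. The notation $O(\cdot)$ hides such a constant. We may assume that $r$ is smaller than any given $1/M$, since otherwise the conclusion is trivial. By Lemma 3(i), $\delta$ and $1-\delta$ are at least $\kappa_0$.

Take $U,V$ from Lemma 5. The functions $\psi$ used below range over compact sets that depend only on $\mu,\kappa_0,r$. Hence w.h.p. all errors $o_P(1)$ in (H2) and in Lemmas 4 and 5 are at most $r$. We work on this event and assume that $\operatorname{res}(x)\le r$. Put $\lambda=f(x)$ and $w=w(x)$. Then $x,w\in U\oplus V$ and $\langle x,w\rangle=0$.

*Step 1: the inequalities given by the cone.* For a unit vector $v\in V$, Lemma 4 gives $\|P_{\mathcal K}v\|=\sqrt\delta+O(r)$ and $\|P_{\mathcal K^\circ}v\|=\sqrt{1-\delta}+O(r)$. By (1),

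$$\langle x,v\rangle\le\langle x,P_{\mathcal K}v\rangle,\qquad\langle w,v\rangle\le\langle w,P_{\mathcal K^\circ}v\rangle+r. \tag{7}$$

Consequently,

$$\|P_Vx\|\le\sqrt\delta+O(r),\qquad\|P_Vw\|\le\sqrt{1-\delta}\,\|w\|+O(r). \tag{8}$$

*Step 2: $\|w\|\ge1/M$.* By (8), $\|P_Ux\|^2\ge\kappa_0/2$. By (H3), there is $\theta=1/M$ such that every interval of length $2\theta$ has $\mu$-measure at most $\kappa_0/16$. Let $\psi(t)=(1-|t-\lambda|/\theta)^+$. Then $\|x-\psi(A)x\|\le\|w\|/\theta$. By Lemma 5(iii), $\|\psi(A)u\|^2\le\kappa_0/8$ for all unit $u\in U$. Taking $u$ in the direction of $P_Ux$ gives

$$\sqrt{\kappa_0/2}\le\langle x,u\rangle\le\sqrt{\kappa_0/8}+\|w\|/\theta ,$$

which proves the claim.

*Step 3: the opposite inequality given by the operator.* Put $\hat w=w/\|w\|$ and $S=(\lambda I-A)/\|w\|$, so that $Sx=\hat w$. Let

$$u=P_Ux,\qquad u'=P_U\hat w,\qquad T=\|u\|^2+\|u'\|^2 .$$

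Consider the positive scalar polynomial $\chi(s)=\|u\|^2+2\langle u,u'\rangle s+\|u'\|^2s^2+r$. Since $\langle Sx,x\rangle=0$ and $\|Sx\|=1$, we have $\langle\chi(S)x,x\rangle=T+r$.

Write $s(t)=(\lambda-t)/\|w\|$. Expanding the square and applying Lemma 5(iii) to each term gives

$$\|\chi(S)^{-1/2}(u+Su')\|^2\le\int\frac{\chi(s(t))-r}{\chi(s(t))}\,d\mu(t)+4r\le1+4r .$$

Now $T=\langle x,u+Su'\rangle$, so the Cauchy–Schwarz inequality yields $T^2\le(T+r)(1+4r)$. Thus $T\le1+O(r)$, which means that

$$\|P_Vx\|^2+\|P_V\hat w\|^2\ge1-O(r). \tag{9}$$

*Step 4: the equality cases.* By (8) and (9),

$$\|P_Vx\|=\sqrt\delta+O(r),\qquad\|P_V\hat w\|=\sqrt{1-\delta}+O(r).$$

Let $v,v'$ be the unit vectors in the directions of $P_Vx$ and $P_V\hat w$. By (7), $\langle x,P_{\mathcal K}v\rangle\ge\sqrt\delta-O(r)$ and $\langle\hat w,P_{\mathcal K^\circ}v'\rangle\ge\sqrt{1-\delta}-O(r)$. Expanding squares, we obtain

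$$\|P_{\mathcal K}v-\sqrt\delta\,x\|=O(\sqrt r),\qquad\|P_{\mathcal K^\circ}v'-\sqrt{1-\delta}\,\hat w\|=O(\sqrt r).$$

Since $x\perp\hat w$, it follows that $\langle P_{\mathcal K}v,P_{\mathcal K^\circ}v'\rangle=O(\sqrt r)$. Lemmas 3(ii) and 4 then give $(1-\langle v,v'\rangle)^2=O(\sqrt r)$. Hence $\|v-v'\|=O(\varepsilon)$, where $\varepsilon:=r^{1/8}$.

Define

$$z:=\lambda-\|w\|\sqrt{(1-\delta)/\delta},\qquad e:=P_U(A-zI)x .$$

Then $1/M\le\lambda-z\le M$ and $(A-zI)x=(\lambda-z)x-w$. The component of this vector in $V$ is $\|w\|\sqrt{1-\delta}\,(v-v')+O(r)$. Its squared norm is $(\lambda-z)^2+\|w\|^2=(\lambda-z)^2/(1-\delta)$. Therefore

$$\|(A-zI)x-e\|=O(\varepsilon),\qquad\|e\|^2=\frac{(\lambda-z)^2}{1-\delta}+O(\varepsilon)\ge\frac1M. \tag{10}$$

*Step 5: the location of $z$.* Let $\psi(t)=((t-z)^2+\varepsilon^2)^{-1/2}$. Since $\|\psi(A)(A-zI)x\|\le1$, (10) gives $\|\psi(A)e\|\le M$. As $e\in U$, Lemma 5(iii) gives $\int\psi^2d\mu\le M$. Hence $\mu([z,z+\varepsilon])\le M\varepsilon^2$.

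We have $b-z\ge1/M$, because $\lambda\le b+r$. So if $z>a$, then (H3) gives $\mu([z,z+\varepsilon])\ge\varepsilon(z-a)^\beta/M$. In all cases $z\le a+M\varepsilon'$, where $\varepsilon':=\varepsilon^{1/\beta}\ge\varepsilon$.

*Step 6: the value.* Put $z'=\min\{z,a\}-2\varepsilon'$ and $G=A-z'I$. Then $z-z'=O(\varepsilon')$, $G\succeq\varepsilon'I$ and $\|Gx-e\|=O(\varepsilon')$. Thus $\|G^{1/2}x-G^{-1/2}e\|=O(\sqrt{\varepsilon'})$. Comparing squared norms and using Lemma 5(iii), we get

$$\|e\|^2m(z')=\lambda-z+O(\sqrt{\varepsilon'}).$$

Together with (10) and $\lambda-z\ge1/M$, this gives $(1-\delta)/m(z')=\lambda-z+O(\sqrt{\varepsilon'})$. Therefore

$$\lambda=H_\delta(z')+O(\sqrt{\varepsilon'})\le\Lambda(\delta)+Mr^{1/(16\beta)} .\qquad\square$$

**Remark 2** Theorem 1 does not say that nonoptimal stationary points are absent. Take the orthant and the Gaussian orthogonal ensemble. The rotation argument of Proposition 1 shows that the expected number of stationary points is $\sum_j\binom nj j\,2^{1-n}=n$. All eigenvalues of a principal submatrix contribute equally to this count, not only the least one. The theorem says that, w.h.p., a bounded number of first-order steps cannot find a stationary point whose value is a fixed amount above the optimum.

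### 4.3 Cones close to a subspace

For a subspace, first-order sequences can find approximate eigenvectors inside the spectrum of the compression. So for small $\kappa$ we must use the particular form of Algorithm 1.

**Proposition 2** *Assume (H1)–(H4). There are constants $q,k_0,C$, depending only on $\mu,\eta_-,\eta_+$, with the following property. Fix $k\ge k_0$. If $\delta\ge1/k$ and $\kappa\le k^{-q}$, then w.h.p.*

$$f(p_k)\le\Lambda(\delta)+C\,\frac{\log k}{k}.$$

**Proof** Write $\Lambda=\Lambda(\delta)$ and $\sigma=k^{-q/4}$. The constants $C,c$ below do not depend on $q$ or $k$. We take $q$ and $k_0$ large, and all estimates hold w.h.p.

*Step 1: a nearby subspace.* Take $L_0$ from Lemma 3(iii). Let $L=L_0+\mathbb Rp_0$ if this subspace has codimension at least $\sigma^2n$, and let $L=\mathbb R^n$ otherwise. Then

$$\big(\mathbb E\|P_{\mathcal K}g-P_Lg\|^2\big)^{1/2}\le\begin{cases}2\sigma^2+o(1),&L\ne\mathbb R^n,\\ 3\sigma+o(1),&L=\mathbb R^n.\end{cases} \tag{11}$$

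Along a subsequence, $\dim L/n\to d$. By (11), $|\sqrt d-\sqrt\delta|\le3\sigma+o(1)$. Hence $d\ge1/(2k)$, and Lemma 1 gives $\Lambda(d)\le\Lambda+1/(4k)$.

*Step 2: two sequences.* Put

$$B_j:=\frac{I-\eta_j(A-f(p_j)I)}{1-\eta_j(\Lambda-f(p_j))}=I-\eta_j'(A-\Lambda I).$$

By (H4), $\eta_-/2\le\eta'_j\le C$ and $0\prec B_j\preceq CI$. Starting from $x_0=y_0=p_0$, define

$$x_{j+1}=P_{\mathcal K}B_jx_j,\qquad y_{j+1}=P_LB_jy_j .$$

Then $p_j=x_j/\|x_j\|$, and $x_0,y_0,\dots,x_k,y_k$ is a first-order sequence. Let $U,V$ be the subspaces given for it by Lemma 5.

*Step 3: $B_j$ is almost nonexpansive on differences.* Let $x\in\mathcal K$ and $y\in L$ be such that $e=x-y\in U\oplus V$. We claim that

$$\langle B_je,e\rangle\le\|e\|^2+Ck\sigma(\|x\|^2+\|y\|^2). \tag{12}$$

For a unit vector $v\in V$ we have $P_{L^\perp}v=P_{\mathcal K^\circ}v+(P_{\mathcal K}v-P_Lv)$. Lemma 4 and (11) therefore give

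$$\langle e,v\rangle=\langle e,P_Lv\rangle+\langle x,P_{L^\perp}v\rangle\le(\sqrt\delta+4\sigma)\|e\|+4\sigma\|x\| .$$

Thus $\|P_Ue\|^2\ge(1-\delta)\|e\|^2-C\sigma(\|x\|^2+\|y\|^2)$.

Choose $z$ as in Lemma 1 for $\delta$ and $\sigma$. By the Cauchy–Schwarz inequality and Lemma 5(iii),

$$\|P_Ue\|^2\le\langle(A-zI)e,e\rangle\,(m(z)+o_P(1)).$$

Since $1/m(z)\le Ck$ and $H_\delta(z)\ge\Lambda-2\sigma$, we obtain $\langle Ae,e\rangle\ge\Lambda\|e\|^2-Ck\sigma(\|x\|^2+\|y\|^2)$. This is (12).

Because $B_j$ is positive definite,

$$2\|x_{j+1}\|^2=2\langle B_jx_j,x_{j+1}\rangle\le\langle B_jx_j,x_j\rangle+\langle B_jx_{j+1},x_{j+1}\rangle .$$

By (12), $\|x_{j+1}\|^2\le(1+Ck\sigma)\|x_j\|^2$. The same argument applies to $y_j$. Hence $\|x_j\|,\|y_j\|\le2$ for $j\le k$.

*Step 4: the linear sequence almost respects the cone.* Let $\zeta_{j+1}=B_jy_j-y_{j+1}\in L^\perp$. We claim that, for $1\le j\le k$,

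$$\operatorname{dist}(y_j,\mathcal K)\le Ck\sigma,\qquad\operatorname{dist}(\zeta_j,\mathcal K^\circ)\le C\sigma. \tag{13}$$

Let $Y=\operatorname{span}\{A_L^ip_0:0\le i\le k\}$ and $L'=L\cap p_0^\perp$. By (H1), the law of $Y\cap p_0^\perp$ is invariant under rotations of $L'$. Given its dimension, this subspace is therefore distributed as $P_{L'}V'$, where $V'$ is a span of independent copies of $g$.

For unit $v\in V'$, Lemma 4 and (11) give $\|P_{L'}v\|=\sqrt d+o_P(1)$ and $\|P_{L'}v-P_{\mathcal K}v\|\le4\sigma$. So every unit vector of $Y\cap p_0^\perp$ is within $Ck\sigma$ of $\mathcal K$.

Now $y_j\in Y$. Also $\langle y_j,p_0\rangle>0$, because $y_j$ is obtained from $p_0$ by commuting positive definite operators on $L$. Since $p_0\in\mathcal K$, the first bound in (13) follows.

If $L=\mathbb R^n$, then $\zeta_j=0$. Otherwise $\zeta_j$ lies in $P_{L^\perp}AY$, whose law is invariant under rotations of $L^\perp$. The same argument applies, now with $\|P_{L^\perp}v\|\ge\sigma-o_P(1)$ and $\|P_{L^\perp}v-P_{\mathcal K^\circ}v\|\le2\sigma^2+o_P(1)$. This proves (13).

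*Step 5: the sequences stay close.* Let $e_j=x_j-y_j$ and $\xi_{j+1}=B_jx_j-x_{j+1}\in\mathcal K^\circ$. We have $\xi_j\perp x_j$ and $\zeta_j\perp y_j$, so (13) gives

$$\langle e_j,\xi_j-\zeta_j\rangle=-\langle x_j,\zeta_j\rangle-\langle y_j,\xi_j\rangle\ge-Ck\sigma .$$

Since $e_{j+1}=B_je_j-(\xi_{j+1}-\zeta_{j+1})$, positive definiteness of $B_j$ and (12) yield

$$\|e_{j+1}\|^2\le\langle B_je_j,e_{j+1}\rangle+Ck\sigma\le\tfrac12\|e_j\|^2+\tfrac12\|e_{j+1}\|^2+Ck\sigma .$$

The errors therefore accumulate only additively, and $\|x_k-y_k\|^2\le Ck^2\sigma$.

*Step 6: comparison of norms.* We have $y_k=\prod_{j<k}(I-\eta_j'(A_L-\Lambda I))\,p_0$. At eigenvalues below $\Lambda+1/k$, this product is at least $(1-C/k)^k\ge c$.

The law of $A_L$ is invariant under rotations of $L$. Hence the spectral measure of $A_L$ at $p_0$ converges in probability to $\nu_d$. Lemma 2 with $\varepsilon=1/(4k)$ now gives $\|y_k\|\ge ck^{-C}$. For $q$ large enough, Step 5 implies $\|x_k\|\ge ck^{-C}/2$.

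Suppose that $\epsilon:=f(p_k)-\Lambda>0$. By Lemma 6, $f(p_j)\ge\Lambda+\epsilon$ for all $j\le k$. The Cauchy–Schwarz inequality for $B_j$ gives, for $j<k$,

$$\|x_{j+1}\|^2=\langle B_jx_j,x_{j+1}\rangle\le(1-\eta_j'\epsilon)\|x_j\|\|x_{j+1}\| .$$

Thus $\|x_k\|\le\exp(-\eta_-\epsilon k/2)$. Comparing the two bounds on $\|x_k\|$ gives $\epsilon\le C(\log k)/k$. □

### 4.4 Global complexity bound

We can now prove the main result.

**Theorem 2** *Assume (H1)–(H4). Then $f^*=\Lambda(\delta(\mathcal K))+o_P(1)$. Moreover, there are $C,\gamma>0$, depending only on $\mu,\eta_-,\eta_+$, such that for every fixed $N\ge1$ the iterates of Algorithm 1 satisfy*

$$\lim_{n\to\infty}\ \sup\ \mathbb P\Big(\sup_{j\ge N}f(p_j)-f^*>CN^{-\gamma}\Big)=0 .$$

*The outer supremum is over all cones $\mathcal K\subseteq\mathbb R^n$, all unit vectors $p_0\in\mathcal K$ and all step-size rules satisfying (H4) with the given $\eta_-,\eta_+$.*

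**Proof** By Lemma 6, w.h.p. the sequence $f(p_j)$ is nonincreasing. In view of Proposition 1, both assertions follow once we show that w.h.p.

$$f(p_N)\le\Lambda(\delta)+CN^{-\gamma}. \tag{14}$$

Let $k=\lfloor N^{\gamma_0}\rfloor$, where $\gamma_0\in(0,1)$ is chosen below. By enlarging $C$, we may assume that $N$ is large and $k\ge k_0$. There are three cases.

If $\delta<1/k$, then $f(p_0)=\bar t+o_P(1)$ by (H1) and (H2). Lemma 1 gives $f(p_0)\le\Lambda(\delta)+Ck^{-1/2}$ w.h.p.

If $\delta\ge1/k$ and $\kappa\le k^{-q}$, then Proposition 2 gives the same bound for $f(p_k)$.

If $\kappa>k^{-q}$, sum the inequalities of Lemma 6. This shows that $\operatorname{res}(p_j)\le CN^{-1/2}$ for some $j<N$. Apply Theorem 1 with $\kappa_0=k^{-q}$ to each of $p_0,\dots,p_{N-1}$. We obtain, w.h.p.,

$$f(p_N)\le\Lambda(\delta)+Ck^{qC}N^{-1/(32\beta)} .$$

Choose $\gamma_0$ so that $qC\gamma_0\le1/(64\beta)$. Then (14) holds in all three cases with $\gamma=\min\{\gamma_0/2,\,1/(64\beta)\}$. □

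## 5 Special cases

In this section we apply Theorem 2 to copositivity and to the cones considered in [5].

**Corollary 1** *Assume (H1)–(H4), fix $\varepsilon>0$, and fix $N>(C/\varepsilon)^{1/\gamma}$, with $C,\gamma$ as in Theorem 2. Run Algorithm 1 once, for $N$ steps.*

1. *If $f(p_N)<0$, then $A$ is not $\mathcal K$-copositive.*
2. *The probability that $f(p_N)\ge0$ while $A+\varepsilon I$ is not $\mathcal K$-copositive tends to zero, uniformly in $\mathcal K$ and $p_0$.*

**Proof** The first item is immediate. On the event in the second item, $f(p_N)-f^*>\varepsilon>CN^{-\gamma}$. □

**Example 1** The orthant, the Lorentz cone and the positive semidefinite cone are self-dual. By Lemma 3(iv), they all have the same limiting optimal value $\Lambda(1/2)$. Moreover, Theorem 1 applies with $\kappa_0=1/8$. So for self-dual cones one may take $\gamma=1/(32\beta)$ in Theorem 2.

**Example 2** Let $A$ belong to the Gaussian orthogonal ensemble, scaled so that $\mu$ is the semicircle law on $[-2,2]$. Then (H1)–(H3) hold with $\beta=1$. For $z<-2$ we have $z=-m-1/m$, where $m=m(z)$ ranges over $(0,1)$. Thus $H_\delta=-m-\delta/m$ and $\Lambda(\delta)=-2\sqrt\delta$.

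In particular, let such an operator act on the space of symmetric matrices. If $\tau>\sqrt2$, then w.h.p. $A+\tau I$ is copositive with respect to the positive semidefinite cone. If $\tau<\sqrt2$, then w.h.p. Algorithm 1 finds a positive semidefinite matrix at which the form is negative. The number of steps needed is polynomial in $1/(\sqrt2-\tau)$ and does not depend on the order of the matrices.

**Example 3** Let $A=G^\top G/n'$, where $G$ is an $n'\times n$ standard Gaussian matrix and $n/n'\to y\in(0,1]$. Then $\mu$ is the Marchenko–Pastur law, and (H1)–(H3) hold with $\beta=2$. From $z=-1/m+1/(1+ym)$ we obtain $\Lambda(\delta)=(1-\sqrt{y\delta})^2$. Hence Algorithm 1 approximates the smallest singular value of $G/\sqrt{n'}$ restricted to any cone.

**Remark 3** Outliers cannot be allowed in Theorem 2. Take $\mathcal K=\mathbb R^n$ and move one eigenvalue a fixed distance below $a$. The component of $p_0$ along its eigenvector has order $n^{-1/2}$. For small step-sizes, each iteration multiplies this component by a bounded factor. So for fixed $N$ we have $f(p_N)\ge a-o_P(1)$, while $f^*$ equals the outlier.

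## 6 Conclusions

For orthogonally invariant random operators with a regular one-interval spectrum and no outliers, the gradient projection method on the sphere is asymptotically a global method. On every closed convex cone, a run with admissible step-sizes from a point independent of the operator reaches accuracy $\varepsilon$ w.h.p. The number of steps is polynomial in $1/\varepsilon$ and independent of the dimension and the cone.

The guarantee is probabilistic. It does not certify the copositivity of an individual operator, and it does not cover structured instances such as clique matrices. We have not optimized the exponent $\gamma$. We also do not know whether Theorem 2 remains true when the limiting spectrum consists of several intervals.
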